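# Nonlinear consensus over clustered networks with long constant delays: an aggregate model on a torus

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies discrete-time consensus on a fixed directed network whose clusters communicate over links with long, constant and possibly unequal delays. The updates may be nonlinear. They are assumed to be $C^2$, strictly monotone and translation invariant, and they are not retuned as the delays grow. We ask which aggregate model governs the slow motion.

We prove that, as the delays tend to infinity, this model is a viscous Hamilton–Jacobi equation on a flat torus. It describes every subsequential limit, for arbitrary initial histories in a fixed bounded range. For equal delays the torus is a circle. For delays drawn uniformly from a growing box, it is a Haar-random torus whose dimension is the number $b$ of independent cycles between the clusters. The model gives the worst-case settling time with its exact rate constant. For delays of size $\tau$, this time has order $\tau^3$ in the first case and $\tau^{1+2/b}$ in the second. In contrast, every difference that a node can measure at step $k$ is $O(\sqrt{\tau/k})$, so the network can appear to agree long before it settles.

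## I. Introduction

Power grids, social networks and robot teams often consist of tightly coupled groups joined by a few slow links. The classical tool for such systems is aggregation [2], [3]. After a fast transient each cluster acts as one node, and the slow motion obeys a small differential equation on the graph of clusters. When the clusters are far apart, their links also carry long delays [4].

Pham, Doan and Nguyen [1] asked how these delays and the topology determine the rate of consensus. They bounded the rate of a linear two-time-scale method with a common delay $\tau$, under a condition that forces the leaders' step size to be $O(1/\tau)$. Consensus is also reached without this tuning, but the general rate bounds are then exponential in the delay [5]. For linear updates and fixed delays, [6] bounds a Poincaré constant of the delay-augmented chain. A finite-dimensional collective model survives delays when the node dynamics are sufficiently slow [7]. These works do not identify the slow dynamics of a fixed protocol as its delays grow.

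Two other lines of work are close to ours. First, Diophantine approximation is known to control certain linear Markov chains. Angel, Peres and Wilson [8] found the sharp spectral gap for two overlapping cycles. Feng and Gerencsér [9] found the order of the mixing time of a drifting walk on a cycle with a fixed number of random chords. Second, physicists interpret one long delay as a space dimension, and several widely separated delays as several dimensions [10]. Rigorous amplitude equations are available for a scalar equation near an instability threshold [11]. We are not aware of an earlier limit theorem for nonlinear networks with comparable delays and histories of order one.

**Contribution.** We consider a fixed network with constant delays and $C^2$, strictly monotone, translation-invariant updates. Our main result, Theorem 2, identifies the long-delay aggregate model as a parabolic equation on a torus. It rests on a regularity estimate that is uniform over all delays and all histories in a fixed range, which also bounds the locally measurable errors (Theorem 1). From the model we obtain the worst-case settling time for long delays (Theorem 3). Theorem 4 determines the torus for equal delays and its limit law for random delays.

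Several tools are borrowed. The removal of delays along a spanning tree is from [12]. The passage to the limit uses the methods of [13], [14], and limits of the same type for delay-free growth models appear in [15]. Our use of random lattices is inspired by [16].

Section II describes the model, Section III contains the results and proofs, and Section IV works out examples.

## II. Nonlinear consensus methods under long delays

Consider $N$ nodes divided into $r$ clusters. Each arc $e$ has a receiver $i(e)$, a sender $j(e)$ and an integer delay $\tau_e\ge0$. Loops and parallel arcs are allowed, and $\mathcal E_i$ denotes the set of arcs received by $i$.

There are two kinds of arcs. *Internal arcs* join nodes of one cluster and have zero delay. The other $m\ge1$ arcs are *links* and have arbitrary delays. The endpoints of links are called *leaders*, so a cluster may have several. Let $\mathcal G^C$ be the directed multigraph whose vertices are the clusters and whose edges are the links.

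> **Algorithm 1: Consensus under constant delays**
>
> **Initialization:** Choose any history $x_i(k)\in[0,R]$ for $-\tau_{\max}\le k\le0$.
>
> **For** $k=0,1,2,\dots$, each node $i$ computes
> $$x_i(k+1)=F_i\big((x_{j(e)}(k-\tau_e))_{e\in\mathcal E_i}\big).\tag{1}$$

Let $\Delta(k)$ be the largest minus the smallest of the values $x_i(l)$, over all $i$ and $k-\tau_{\max}\le l\le k$. The *settling time* $T(\varepsilon)$ is the least $k$ such that $\Delta(k)\le\varepsilon$ for every history.

**Remark 1.** The assumptions below cover the method of [1] on a fixed leader graph, for all step sizes $\beta,\gamma\in(0,1)$. Its delayed self-terms are links that form loops. They also cover updates $x_i+\sum_e h_e(x_{j(e)}-x_i)$ with $h_e\in C^2$, $h_e(0)=0$, $h_e'>0$ and $\sum_e\max h_e'<1$ on $[-R,R]$. Sinusoidal coupling with $R<\pi/2$ is an example.

## III. Main results

We first rewrite (1) as a delay-free system on a lattice. We then show that this system smooths its data and pass to the limit.

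**Assumption 1.** Every node has an internal self-loop. Every leader influences every node of its cluster through a directed path of internal arcs. The graph $\mathcal G^C$ is strongly connected.

**Assumption 2.** Each $F_i$ is $C^2$, with $F_i(0)=0$ and $F_i(\zeta+c\mathbf 1)=F_i(\zeta)+c$ for all real $c$. Its first partial derivatives are positive on $[0,R]^{\mathcal E_i}$.

Both assumptions hold throughout. Constants $c,C>0$ may depend on the network, the $F_i$ and $R$, but **never on the delays or the history**. We write $\operatorname{osc}$ for maximum minus minimum.

Put $w_e=\partial_eF_{i(e)}(0)$. There is $\alpha>0$ such that, for all $\zeta,\zeta'$ of oscillation at most $R$, the mean value formula gives
$$F_i(\zeta)-F_i(\zeta')=\sum_{e\in\mathcal E_i}\tilde w_e(\zeta_e-\zeta'_e),\tag{2}$$
where
$$\tilde w_e\ge\alpha,\qquad \sum_{e\in\mathcal E_i}\tilde w_e=1,\qquad|\tilde w_e-w_e|\le C(\operatorname{osc}\zeta+\operatorname{osc}\zeta').$$
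Taking $\zeta'=0$ shows that each update is a convex combination of its inputs. Hence all values after time $k$ lie in an interval of length $\Delta(k)$.

Consider the *walk* that moves from $i(e)$ to $j(e)$ with probability $w_e$, and let $W$ be its transition matrix. It can reach every leader from every node. It therefore has a unique stationary law $\rho$, which is positive on the leaders. Define
$$p_e=\rho_{i(e)}w_e,\qquad \mu=1+\sum_ep_e\tau_e,\qquad b=m-r+1.$$
Then $\mu\le1+\tau_{\max}\le C\mu$.

Fix a spanning tree of $\mathcal G^C$, ignoring directions, and number the remaining links $1,\dots,b$. Let $\chi_e\in\mathbb Z^b$ be the unit vector $\mathbf e_g$ if $e$ is link $g$, and zero for every other arc. There are integers $s_i$, constant on each cluster and zero on the first, and a vector $\theta\in\mathbb Z^b$ such that
$$\tau_e=\theta\cdot\chi_e+s_{i(e)}-s_{j(e)}\quad\text{for all }e.\tag{3}$$
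Indeed, the tree links determine $s$, and the other links then determine $\theta$. Thus $\theta$ lists the signed delays around the fundamental cycles, and $|\theta|+|s_i|\le C\mu$. With $v=\sum_ep_e\chi_e$, stationarity gives $\mu=1+\theta\cdot v$.

Since the range of $I-W$ is $\rho^\perp$, we can choose $\phi_i\in\mathbb R^b$ such that the vectors $\xi_e=\chi_e-v+\phi_{j(e)}-\phi_{i(e)}$ satisfy
$$\sum_{e\in\mathcal E_i}w_e\xi_e=0\quad\text{for all }i.\tag{4}$$
Define the delay-independent matrices
$$Q=\sum_ep_e\xi_e\xi_e^T,\qquad B=\sum_i\rho_i\sum_{e,e'\in\mathcal E_i}\partial_e\partial_{e'}F_i(0)\,\xi_e\xi_{e'}^T.$$

A *site* is a triple $(i,n,z)$ with level $n\in\mathbb Z$ and $z\in\mathbb Z^b$. Its *clock* and *position* are
$$k=n+\theta\cdot z+s_i,\qquad y=nv-z+\phi_i.$$
Extend the history by zero to $k<-\tau_{\max}$ and set $X_i(n,z)=x_i(k)$. By (3), at every site with clock at least $1$,
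$$X_i(n,z)=F_i\big((X_{j(e)}(n-1,z-\chi_e))_{e\in\mathcal E_i}\big).\tag{5}$$
This recursion contains no delays. They appear only in the relation
$$k=\mu n+\theta\cdot(\phi_i-y)+s_i\tag{6}$$
and in a periodicity: the sites representing a given pair $(i,k)$ have exactly the positions
$$(k-s_i)v+\phi_i+\Gamma,\qquad\Gamma=(I+v\theta^T)\mathbb Z^b.\tag{7}$$

The *lifted walk* moves from $(i(e),z)$ to $(j(e),z-\chi_e)$ with probability $w_e$, descending one level. Its position changes by $\xi_e$, so by (4) it is a martingale. Our first lemma uses the standard device of isolating a binomial part of the walk.

**Lemma 1.** *The matrix $Q$ is positive definite. After $n\ge1$ steps, the laws of the lifted walks started at $(i,z)$ and $(j,z')$ differ in total variation by at most $C(1+|z-z'|)/\sqrt n$.*

*Proof.* Suppose $u\cdot\xi_e=0$ whenever $p_e>0$. The self-loop at a leader gives $u\cdot v=0$. Internal paths between leaders and the tree links then show that $u\cdot\phi_i$ is the same for all leaders. The remaining links give $u=0$.

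Fix a leader $o$. The $\chi$-sums of closed walks at $o$ form a semigroup $S$. Let $H=S-S$. For a leader $l$, the $\chi$-sum $a_l$ of a walk from $o$ to $l$ is well defined modulo $H$, as one sees by appending a fixed walk back to $o$. Leaders in one cluster have congruent $a_l$, and $\chi_e\equiv a_{j(e)}-a_{i(e)}$ for every link. The tree links show that all $a_l$ are congruent. Hence every $\mathbf e_g$ lies in $H$.

Fix $g$. Padding with self-loops gives two closed walks at $o$, of a common length $n_0\ge N$, whose $\chi$-sums differ by $\mathbf e_g$. Cut time into blocks of length $n_0$, and call a block *free* if the walk follows one of these two closed walks in it. Whatever the past, the second of two consecutive blocks is free with probability at least $\alpha^{2n_0}$. The number $J$ of free blocks therefore satisfies $E(1+J)^{-1/2}\le C/\sqrt n$.

Condition on the set of free blocks and on the path outside them. The final node is then fixed. The final $z$ is a constant plus $\mathbf e_g$ times a binomial variable with $J$ trials and a fixed parameter in $(0,1)$. Shifting this variable by one changes its law by at most $C(1+J)^{-1/2}$. Summing over unit shifts proves the bound for $i=j$.

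For $i\ne j$, run the walks independently until they occupy the same node. This takes a time $\kappa$ with an exponential tail, after which their $z$-coordinates differ by at most $|z-z'|+2\kappa$. Apply the previous case on $\{\kappa\le n/2\}$. ∎

The next lemma is the key step. It shows that the nonlinear system smooths arbitrary histories at the diffusive rate.

**Lemma 2.** *If two sites with positions $y,y'$ both have clocks at least $k\ge1$, then*
$$|X_i(n,z)-X_j(n',z')|\le C\sqrt{\mu/k}\,\Big(1+|y-y'|+\sqrt{|n-n'|}\Big).\tag{8}$$

*Proof.* First let $X$ solve (5) at all sites with $n\ge1$, from arbitrary data in $[0,R]$ at level $0$. Put
$$G(n)=\sup_{i,z,g}|X_i(n,z+\mathbf e_g)-X_i(n,z)|,\qquad D(n)=\sup_{i,j,z}|X_i(n,z)-X_j(n,z)|.$$
By (2), $G$ is nonincreasing. For fixed $z$, the vector $X(n+1,z)$ equals a stochastic matrix times $X(n,z)$, up to an error $G(n)$ in each entry. These matrices have entries at least $\alpha$ on all arcs. In a product of $N$ of them, the column of a leader has entries at least $\alpha^N$. Thus
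$$D(n+N)\le(1-\alpha^N)D(n)+2NG(n).\tag{9}$$

Suppose $G(n_0)\le\delta\le R$. By (9), $D(n)\le C\delta$ for all $n\ge n_1=n_0+\lceil C/\delta^2\rceil$. Fix $g$ and a sign, and let
$$u_i(n,z)=\pm\big(X_i(n,z+\mathbf e_g)-X_i(n,z)\big).$$
Let $L=\lceil A/\delta^2\rceil$, with $A$ chosen below. By (2), $u_i(n_1+L,z)$ is the expectation of $u(n_1,\cdot)$ at the end of an $L$-step walk with site-dependent weights $\tilde w_e$. These satisfy $\tilde w_e\ge\alpha$ and $|\tilde w_e-w_e|\le C\delta$.

Let $\tilde P$ be the path law of that walk, and $P$ that of the lifted walk with the same start. The chain rule for relative entropy gives
$$\mathrm{KL}(P\|\tilde P)\le L\sup\sum_e\frac{(w_e-\tilde w_e)^2}{\tilde w_e}\le CL\delta^2\le C(A+R^2).$$
Lemma 1 gives $|E_Pu(n_1,\cdot)|\le CR/\sqrt L$, which is at most $\delta/4$ for a large constant $A$. Since $|u|\le\delta$, the event $\Omega$ that the endpoint has $u\le\delta/2$ satisfies $P(\Omega)\ge1/6$. The entropy inequality
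$$P(\Omega)\log\frac1{\tilde P(\Omega)}\le\mathrm{KL}(P\|\tilde P)+\log2$$
now gives $\tilde P(\Omega)\ge c$, with $c$ independent of $\delta$. Hence $G(n_1+L)\le(1-c/2)\delta$.

A bound $\delta$ on $G$ thus improves by a fixed factor within $C/\delta^2$ levels. Summing these times as a geometric series and using (9), we obtain
$$G(n)+D(n)\le C/\sqrt n.$$

It follows that (5) differs from its linearization by $O(1/n)$. For $1\le n'\le n\le2n'$, the value $X_i(n,z)$ is therefore within $C(n-n')/n'$ of the expected value of $X$ where the lifted walk reaches level $n'$. The mean distance between that position and $y$ is at most $C\sqrt{n-n'}$. Consequently
$$|X_i(n,z)-X_j(n',z')|\le C\big(1+|y-y'|+\sqrt{n-n'}\big)/\sqrt{n'}.\tag{10}$$

Now return to the delayed system, with $n'\le n$. Let $\ell=\lfloor k/(1+\tau_{\max})\rfloor$. If $\ell<2$ or $n-n'>\ell/2$, then (8) follows from $0\le X\le R$. Otherwise, note that each backward step lowers the clock by at most $1+\tau_{\max}$. Both values in (8) therefore equal those obtained by running (5) everywhere from the data at level $n-\ell$. Both sites lie between $\ell/2$ and $\ell$ levels above it, so (10) gives (8). ∎

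We now define the torus. The lattice dual to $\Gamma$ is
$$\Lambda=\{\,z-(v\cdot z)\,\theta/\mu:\ z\in\mathbb Z^b\},$$
and it has covolume $1/\mu$. With $|u|_Q^2=u^TQu$, set
$$\lambda=\min_{u\in\Lambda\setminus\{0\}}|u|_Q,\qquad\sigma=\frac{2\pi^2\lambda^2}{\mu}.\tag{11}$$
Minkowski's theorem gives $\lambda\le C\mu^{-1/b}$. By Minkowski reduction [17], $\Lambda$ has a basis with $\lambda=|u_1|_Q\le\dots\le|u_b|_Q$ such that the matrix $M$ with columns $u_l/|u_l|_Q$ has $|\det M|\ge c$.

Call a sequence of delay vectors with $\mu\to\infty$ *regular of dimension $d$* if $M$ converges and $|u_l|_Q/\lambda$ has a finite limit for $l\le d$ and tends to infinity for $l>d$. Every sequence with $\mu\to\infty$ has a regular subsequence, with $1\le d\le b$. We suppress the index of the sequence and write
$$U=(u_1,\dots,u_d),\quad\omega=U^Tv,\quad\bar U=\lim U/\lambda,\quad\bar Q=\bar U^TQ\bar U,\quad\bar B=\bar U^TB\bar U.$$
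The *aggregate model* is the following equation on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$:
$$\partial_tf=\tfrac12\operatorname{tr}(\bar Q\nabla^2f)+\tfrac12\nabla f^T\bar B\,\nabla f.\tag{12}$$
By a solution we mean a continuous viscosity solution. We use the comparison principle [18, Sec. 8]: a continuous subsolution that starts below a continuous supersolution stays below it.

**Lemma 3.** *Every solution of (12) on $[0,\infty)\times\mathbb T^d$ with values in $[0,R]$ satisfies*
$$\operatorname{osc}f(t)\le C_0e^{-2\pi^2t}\operatorname{osc}f(0).$$
*If $f(0,y)=R/2+\delta_0\cos2\pi y_1$, with $\delta_0>0$ a small constant, then $\operatorname{osc}f(t)\ge c_0e^{-2\pi^2t}$. The constants do not depend on the regular sequence.*

*Proof.* Let $S_t$ be the semigroup generated by $\frac12\operatorname{tr}(\bar Q\nabla^2)$. By construction, $z^T\bar Qz\ge1$ for all nonzero $z\in\mathbb Z^d$, with equality at $\mathbf e_1$. By packing, at most $(2s+1)^d$ integer vectors have $z^T\bar Qz\le s^2$. The Fourier series of the kernel of $S_t$ then shows that this kernel is within $Ce^{-2\pi^2t}$ of $1$ for $t\ge1$. Thus $\operatorname{osc}S_tg\le Ce^{-2\pi^2t}\operatorname{osc}g$ for all $t\ge0$.

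Choose $K>0$ with $-KQ\preceq B\preceq KQ$. The Hopf–Cole transform and the comparison principle give
$$-\tfrac1K\log S_te^{-Kf(s)}\le f(s+t)\le\tfrac1K\log S_te^{Kf(s)}.\tag{13}$$
Write $a(s)=\operatorname{osc}f(s)$, which is nonincreasing. Fix $t_*$ such that the kernel of $S_{t_*}$ is at least $1/2$. On at least half of the torus, $f(s)$ lies on one side of the midpoint of its range. The corresponding inequality in (13) gives
$$a(s+t_*)\le a(s)-\tfrac1{4K}\big(1-e^{-Ka(s)/2}\big)\le(1-c)a(s).$$
Hence $\sum_{l\ge0}a(l)\le C$.

By (13) and Hoeffding's lemma, $\|f(l+1)-S_1f(l)\|_\infty\le Ka(l)^2/8$. Therefore $A_n=e^{2\pi^2n}a(n)$ satisfies
$$A_n\le Ca(0)+C\sum_{l<n}a(l)A_l.$$
The discrete Grönwall inequality gives the upper bound.

For the stated initial data, let $J_n=\int f(n,y)\cos(2\pi y_1)\,dy$. Then $J_0=\delta_0/2$ and $|J_{n+1}-e^{-2\pi^2}J_n|\le C\delta_0^2e^{-4\pi^2n}$. So $e^{2\pi^2n}J_n\ge\delta_0/2-C\delta_0^2\ge\delta_0/4$. Since $a(n)\ge J_n$, the lower bound follows. ∎

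For random delays we need one more published result. Let $\mathcal L_b$ be a random lattice of covolume one in $\mathbb R^b$, with the $SL_b(\mathbb R)$-invariant (Haar) probability law. Let $g_\mu$ multiply $v$ by $\mu^{1-1/b}$ and $v^\perp$ by $\mu^{-1/b}$. For $h\in v^\perp$, put $\mathsf n(h)=I+vh^T$. If $b\ge2$ and $h$ has a fixed density on $v^\perp$, then $g_\mu\mathsf n(h)\mathbb Z^b$ converges in law to $\mathcal L_b$ as $\mu\to\infty$. This is the equidistribution of expanding horospheres [19, Sec. 1].

**Lemma 4.** *Let $\mathcal D\subset(0,\infty)^m$ be a compact box with nonempty interior, and let the link delays be uniform on $t\mathcal D\cap\mathbb Z^m$. Then $\mu^{-1/b}\Gamma$ converges in law to $\mathcal L_b$ as $t\to\infty$.*

*Proof.* The case $b=1$ is trivial. For $b\ge2$, condition on the tree delays. By compactness we may assume that their ratios to $t$ converge. Up to $o(1)$ in total variation, $\theta$ is then uniform on $t\mathcal D'\cap\mathbb Z^b$, where $\mathcal D'$ is a fixed box on which $\vartheta\cdot v\ge c$. Write $\mathcal L(\theta)=\mu^{-1/b}\Gamma$, which is also defined for real $\theta$.

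First let $\theta$ be uniform on all of $t\mathcal D'$. If $\theta^\perp$ is its component orthogonal to $v$, then
$$\mathcal L(\theta)=g_\mu\mathsf n(\theta^\perp/\mu)\mathbb Z^b.$$
Given $\theta\cdot v/t$, the law of $\theta^\perp/\mu$ converges in total variation to a law with a density. The cited theorem therefore applies, and it does so on every sub-box. Hence $(\theta/t,\mathcal L(\theta))$ converges to the product of the uniform law and the Haar law.

Now let $\theta$ be integer, and put $\vartheta=\theta/t$. For bounded $\eta\in\mathbb R^b$,
$$(I+v(\theta+\eta)^T)(I+v\theta^T)^{-1}=\mathsf n(P_\vartheta\eta)+o(1),\qquad P_\vartheta\eta=\eta-\frac{\eta\cdot v}{\vartheta\cdot v}\vartheta.\tag{14}$$
The ratio of the corresponding values of $\mu$ tends to one. If $\eta$ is independent and uniform on $[0,1)^b$, then $\theta+\eta$ falls under the continuous case. So (14) shows that the laws of $(\theta/t,\mathcal L(\theta))$ are tight.

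Take a limit point, and let $\nu_\vartheta$ be the conditional law of the lattice given $\vartheta$. A fixed integer shift changes the law of $\theta$ by $o(1)$. By (14), $\nu_\vartheta$ is therefore invariant under $\mathsf n(P_\vartheta\mathbb Z^b)$ for almost every $\vartheta$. By Kronecker's theorem, $P_\vartheta\mathbb Z^b$ is dense in $v^\perp$ for almost every $\vartheta$, so $\nu_\vartheta$ is invariant under every $\mathsf n(h)$. Adding the uniform $\eta$ thus leaves the limit unchanged, and $\nu_\vartheta$ is the Haar law. ∎

We can now state the theorems. The first holds for all delay vectors.

**Theorem 1.** *For every history, every arc $e$ and every $k\ge1$,*
$$|x_{i(e)}(k)-x_{j(e)}(k-\tau_e)|\le C\sqrt{\mu/k}.$$
*The same bound holds for $|x_i(k)-x_j(k)|$ when $i,j$ belong to one cluster.*

*Proof.* The claim is trivial for $k<2\tau_{\max}$. Otherwise the two values are represented by sites on one level, at bounded distance, with clocks at least $k/2$. Apply Lemma 2. ∎

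The second is our main result. Each cluster travels around the torus with velocity $\omega$ and reads off a profile that evolves by (12).

**Theorem 2.** *Let Assumptions 1 and 2 hold, and consider a regular sequence of delay vectors of dimension $d$.*

*(a) For any histories with values in $[0,R]$, there are a subsequence and a solution $f:(0,\infty)\times\mathbb T^d\to[0,R]$ of (12) such that*
$$x_i(k)=f\big(\lambda^2k/\mu,\ (k-s_i)\omega\big)+o(1),\tag{15}$$
*uniformly over $i$ and over $k$ with $\lambda^2k/\mu$ in any compact subset of $(0,\infty)$.*

*(b) Let $f_0:\mathbb T^d\to[0,R]$ be continuous, and take the histories $x_i(k)=f_0((k-s_i)\omega)$. Then (15) holds along the whole sequence, where $f$ is the unique solution with $f(0)=f_0$.*

*Proof.* *Compactness.* Give each site the coordinates $(t,Y)=(\lambda^2n,\lambda y)$. For each $i$, these points are $O(\lambda)$-dense. On compact subsets of $(0,\infty)\times\mathbb R^b$, (6) gives $\lambda^2k/\mu=t+O(\lambda)$. On such a set, Lemma 2 bounds the difference between two values of $X$ by a constant times
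$$\lambda+|Y-Y'|+|t-t'|^{1/2}.$$
By the Arzelà–Ascoli argument, a subsequence of the $X_i$ converges locally uniformly to a continuous function $\tilde f(t,Y)$ that does not depend on $i$.

*The equation.* Let $\psi$ be smooth, and suppose $\tilde f-\psi$ has a strict local maximum at $(t_0,Y_0)$. With derivatives of $\psi$ evaluated there, put
$$h_i=-\partial_t\psi+\tfrac12\sum_{e\in\mathcal E_i}w_e\,\xi_e^T\nabla^2\psi\,\xi_e+\tfrac12\sum_{e,e'\in\mathcal E_i}\partial_e\partial_{e'}F_i(0)(\xi_e\cdot\nabla\psi)(\xi_{e'}\cdot\nabla\psi).$$
Let $\bar h=\sum_i\rho_ih_i$, and choose $q\in\mathbb R^N$ with $h+(W-I)q=\bar h\mathbf 1$. Define $\Psi_i(n,z)=\psi(t,Y)+\lambda^2q_i$.

On a small fixed neighborhood of $(t_0,Y_0)$, the function $X-\Psi$ attains its maximum at a site $(i,n,z)$ whose coordinates tend to $(t_0,Y_0)$. Let $\zeta_e$ and $\zeta'_e$ be the increments of $X$ and $\Psi$ from this site to $(j(e),n-1,z-\chi_e)$. Then $\zeta\le\zeta'$. With derivatives now evaluated at the site,
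$$\zeta'_e=\lambda\,\xi_e\cdot\nabla\psi+\lambda^2\big(\tfrac12\xi_e^T\nabla^2\psi\,\xi_e-\partial_t\psi+q_{j(e)}-q_i\big)+O(\lambda^3).$$
By (5), translation invariance, monotonicity and Taylor's formula,
$$0=F_i(\zeta)\le F_i(\zeta')=\lambda^2(\bar h+o(1)).$$
The term of order $\lambda$ vanishes by (4). Hence $\bar h\ge0$, that is,
$$\partial_t\psi\le\tfrac12\operatorname{tr}(Q\nabla^2\psi)+\tfrac12\nabla\psi^TB\nabla\psi.$$
Local minima give the reverse inequality in the same way. So $\tilde f$ solves the analogue of (12) on $\mathbb R^b$, with coefficients $Q$ and $B$.

*The torus.* The basis of $\lambda\Gamma$ dual to $(u_l/\lambda)$ consists of the vectors $(\lambda/|u_l|_Q)M^{-T}\mathbf e_l$. They are bounded. The first $d$ converge to vectors that $\bar U^T$ maps to the standard basis of $\mathbb Z^d$. The others tend to zero, with limiting directions that span $\ker\bar U^T$. Hence every $Z$ with $\bar U^TZ\in\mathbb Z^d$ is a limit of vectors $\lambda\gamma$ with $\gamma\in\Gamma$.

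By (6) and (7), $X$ is unchanged when the position is shifted by $\gamma$ and the level by $\theta\cdot\gamma/\mu$. This changes $t$ by $O(\lambda^2|\gamma|)=O(\lambda)$. Therefore $\tilde f(t,Y+Z)=\tilde f(t,Y)$. We can thus write $\tilde f(t,Y)=f(t,\bar U^TY)$, where $f$ solves (12) on $\mathbb T^d$.

Since $\lambda\Gamma$ has a bounded basis, each pair $(i,k)$ is represented by a site with bounded $Y$. For that site, (7) gives
$$\bar U^TY=U^Ty+o(1)\equiv(k-s_i)\omega+o(1)\pmod{\mathbb Z^d}.$$
This proves (a).

*Initial data.* Given $\eta>0$, choose a smooth $g:\mathbb T^d\to[0,R]$ within $\eta$ of $f_0$. Put $\tilde x_i(k)=g((k-s_i)\omega+U^T\phi_i)$. Its value at a site is $g(U^Ty)$. By (4) and $\|U\|=O(\lambda)$, it satisfies (1) up to an error $O_g(\lambda^2)$.

Unroll $x-\tilde x$ by (2) until the clock is nonpositive. The resulting walk has weights at least $\alpha$. In any $N$ steps it crosses the longest link with probability at least $\alpha^N$, which lowers the clock by at least $\mu$. Its expected length is therefore at most $C(1+k/\mu)$, and
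$$|x_i(k)-\tilde x_i(k)|\le\eta+o(1)+O_g(\lambda^2k/\mu).$$
Every limit $f$ in (a) thus satisfies $\|f(t)-f_0\|_\infty\le2\eta+O_g(t)$, so it extends continuously with $f(0)=f_0$. The comparison principle makes it unique, which proves (b). ∎

Combining the aggregate model with Lemma 3 shows that (11) is the exact rate.

**Theorem 3.** *There is a constant $C$ with the following property. For every $\varepsilon\in(0,R)$ and all delay vectors with $\mu\ge\mu_0(\varepsilon)$,*
$$\big|\sigma T(\varepsilon)-\log(R/\varepsilon)\big|\le C.\tag{16}$$
*Moreover, for every $\eta\in(0,1)$ and all delay vectors with $\mu\ge\mu_1(\eta)$, every history satisfies*
$$\Delta(k)\le C_\eta\,e^{-(1-\eta)\sigma k}\Delta(0)\quad\text{for all }k\ge0.\tag{17}$$

*Proof.* We claim that for each $t>0$, all sufficiently large $\mu$ and all histories,
$$\Delta(\lceil t\mu/\lambda^2\rceil)\le2C_0e^{-2\pi^2t}\Delta(0).\tag{18}$$
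Otherwise there is a regular sequence of counterexamples along which $\delta=\Delta(0)/R$ converges to some $\bar\delta\in[0,1]$. Subtract the minimum of the history and divide by $\delta$. The result solves (1) with the maps $\delta^{-1}F_i(\delta\,\cdot)$. These have the same weights $w_e$, admit the same $\alpha$, and have uniformly bounded, equicontinuous second derivatives.

The proofs of Lemma 2 and Theorem 2(a) therefore apply, with $B$ replaced by $\bar\delta B$. Lemma 3 holds for this equation with the same constants. Applying it from an initial time tending to zero contradicts the failure of (18).

The upper bound in (16) follows from (18). For (17), choose $t$ with $2C_0\le e^{\pi^2\eta t}$ and iterate (18).

For the lower bound, suppose $t>0$ satisfies $c_0e^{-2\pi^2(t+1)}=2\varepsilon$. If no such $t$ exists, the bound is trivial. Assume that $T(\varepsilon)\le t\mu/\lambda^2$ along a regular sequence. Apply Theorem 2(b) to the cosine profile of Lemma 3. All values after time $T(\varepsilon)$ lie in an interval of length $\varepsilon$, so $\operatorname{osc}f(t+1)\le\varepsilon$. This contradicts Lemma 3. ∎

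It remains to determine which tori occur. Let $\lambda_1(\mathcal L)$ be the Euclidean length of a shortest nonzero vector of $\mathcal L$. Hermite's constant $H_b$ is the maximum of $\lambda_1^2$ over lattices of covolume one in $\mathbb R^b$.

**Theorem 4.** *(a) For all delay vectors,*
$$c\mu^{-3}\le\sigma\le2\pi^2H_b(\det Q)^{1/b}\mu^{-1-2/b}.$$
*The constant on the right cannot be reduced, even as $\mu\to\infty$.*

*(b) Let all links have the same delay $\tau\to\infty$, and let $z_0$ be a primitive integer vector parallel to $\theta$. Then every regular subsequence has $d=1$, and $\sigma=2\pi^2|z_0|_Q^2/\mu^3$ for large $\tau$.*

*(c) For the random delays of Lemma 4, the lattice $Q^{1/2}\Lambda$, rescaled to covolume one, converges in law to $\mathcal L_b$. In particular, $|u_b|_Q/\lambda$ is tight, so the torus has full dimension $b$, and*
$$\sigma\mu^{1+2/b}\ \Longrightarrow\ 2\pi^2(\det Q)^{1/b}\,\lambda_1(\mathcal L_b)^2.$$

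*Proof.* Duality and multiplication by a matrix of determinant one preserve the Haar law. So (c) follows from Lemma 4 and the continuity of $\lambda_1$.

For (a), we have $\Lambda=(I+\theta v^T)^{-1}\mathbb Z^b$ and $\|I+\theta v^T\|\le C\mu$, which give $\lambda\ge c/\mu$. The upper bound is the definition of $H_b$. It is sharp by (c), since the Haar law has full support.

For (b), $\theta$ is $\tau$ times a fixed nonzero integer vector. The map $z\mapsto z-(v\cdot z)\theta/\mu$ sends $z_0$ to $z_0/\mu$. It also preserves the distance to the line $\mathbb Rz_0$, which is at least $c$ for integer vectors off that line. ∎

**Remark 2.** We add three comments on these results.

1. Locally measurable errors fall below $\varepsilon$ within $C\mu/\varepsilon^2$ steps, whereas settling to a small fixed accuracy takes at least $c\mu^{1+2/b}$ steps in the worst case. The simulations in [1] stop when the followers are close to their leaders, and they report growth linear in $\tau$. Theorem 1 gives a linear bound for that test, but passing it does not certify that the network has settled.

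2. The typical exponent $1+2/b$ depends only on the number of cycles between the clusters. The best constant over all delay vectors is that of the densest lattice sphere packing in dimension $b$. The nonlinear part of the protocol enters (12) only through $B$. For odd couplings $B=0$, so the model is the heat equation even at amplitudes of order one.

3. The network is fixed, and the constants are not uniform in its size. No rate is proved for the error in (15). The time $T(\varepsilon)$ is a worst case, and particular histories may give a constant limit $f$. The step sizes analyzed in [1] keep $\mu$ bounded, which is a different regime.

## IV. Numerical examples

The values in this section are computed from the formulas above and are not simulations.

### A. Equal delays

Consider the method of [1] with a fixed leader graph, a fixed $\beta$ and a common delay $\tau$. Here $\mu=1+\beta\tau$. The vector $z_0=\theta/\tau$ is primitive, because each delayed self-term gives it a coordinate equal to $1$. At a leader, $z_0\cdot\xi_e$ equals $1-\beta$ on links and $-\beta$ on the internal self-loop. For large $\tau$ we obtain
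$$\sigma=\frac{2\pi^2\beta(1-\beta)}{(1+\beta\tau)^3},$$
whatever the leader graph.

Next take two leaders with the nonlinear update
$$x_a(k+1)=x_a(k)+\beta h\big(x_{3-a}(k-\tau)-x_a(k)\big),\qquad a=1,2,$$
where $h\in C^2$, $h(0)=0$, $h'(0)=1$ and $0<\beta h'<1$ on $[-R,R]$. Then $b=1$, $Q=\beta(1-\beta)/4$ and $B=\beta h''(0)/4$. The model is
$$\partial_tf=\tfrac12f''+\tfrac K2(f')^2,\qquad K=\frac{h''(0)}{1-\beta}.$$
In the limit the two leaders occupy opposite points of the circle, so they can disagree for a time of order $\tau^3$. For $K\ne0$ and the histories of Theorem 2(b), the Hopf–Cole transform shows that the consensus value tends to $K^{-1}\log\int e^{Kf_0}$.

### B. Unequal delays

Take three leaders on a path. Each gives weight $1/2$ to itself and divides the rest equally among its neighbors. Then $b=2$, the entries of $\theta$ are the two round-trip delays, and
$$v=(\tfrac18,\tfrac18),\qquad|u|_Q^2=\tfrac1{64}(u_1+u_2)^2+\tfrac1{16}(u_1-u_2)^2.$$
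With $S=8+\theta_1+\theta_2=8\mu$, this gives
$$\lambda^2=\min\left\{\frac{p^2}{S^2}+\frac1{16}\Big(p'-p\,\frac{\theta_1-\theta_2}{S}\Big)^2\right\},$$
where the minimum is over integer pairs $(p,p')\ne(0,0)$ of equal parity.

For $\theta=(996,996)$ the minimizer is $(2,0)$, and $1/\sigma\approx1.27\times10^7$. For $\theta=(1096,996)$ it is $(21,1)$, and $1/\sigma\approx1.33\times10^5$. Lengthening one round trip by ten percent thus divides the time constant of the aggregate model by about $95$.

## V. Conclusions and future works

For a fixed clustered network with smooth, strictly monotone, translation-invariant updates, long constant delays turn the cycles between clusters into space dimensions. The slow dynamics form a viscous Hamilton–Jacobi equation on a torus, and a shortest lattice vector gives the settling rate. Open questions include bounds that are uniform in the size of the network, time-varying leader graphs, and quantized messages, for which Assumption 2 fails.

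## References

[1] T. V. Pham, T. T. Doan, and D. H. Nguyen, "Distributed two-time-scale methods over clustered networks," arXiv:2010.00355, 2020.

[2] J. Chow and P. Kokotović, "Time scale modeling of sparse dynamic networks," *IEEE Trans. Automat. Control*, vol. 30, 1985.

[3] E. Bıyık and M. Arcak, "Area aggregation and time-scale modeling for sparse nonlinear networks," *Systems Control Lett.*, vol. 57, 2008.

[4] R. Funada et al., "Coordination of robot teams over long distances," *IEEE Control Systems Magazine*, vol. 40, no. 4, 2020.

[5] A. Nedić and A. Ozdaglar, "Convergence rate for consensus with delays," *J. Global Optim.*, vol. 47, 2010.

[6] K. I. Tsianos and M. G. Rabbat, "The impact of communication delays on distributed consensus algorithms," arXiv:1207.5839, 2012.

[7] S. Jeong, J. G. Lee, and H. Shim, "Emergent behavior is robust to communication delays at the cost of slower system evolution," arXiv:2608.09038, 2026.

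[8] O. Angel, Y. Peres, and D. B. Wilson, "Card shuffling and Diophantine approximation," *Ann. Appl. Probab.*, vol. 18, 2008.

[9] S. Feng and B. Gerencsér, "Mixing on the cycle with constant size perturbation," arXiv:2411.07125, 2024.

[10] S. Yanchuk and G. Giacomelli, "Spatio-temporal phenomena in complex systems with time delays," *J. Phys. A*, vol. 50, 2017.

[11] S. Yanchuk, L. Lücken, M. Wolfrum, and A. Mielke, "Spectrum and amplitude equations for scalar delay-differential equations with large delay," *Discrete Contin. Dyn. Syst.*, vol. 35, 2015.

[12] L. Lücken, J. P. Pade, K. Knauer, and S. Yanchuk, "Reduction of interaction delays in networks," *EPL*, vol. 103, 2013.

[13] G. Barles and P. E. Souganidis, "Convergence of approximation schemes for fully nonlinear second order equations," *Asymptotic Anal.*, vol. 4, 1991.

[14] L. C. Evans, "The perturbed test function method for viscosity solutions of nonlinear PDE," *Proc. Roy. Soc. Edinburgh A*, vol. 111, 1989.

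[15] S. Chatterjee and P. E. Souganidis, "Convergence of deterministic growth models," *Arch. Ration. Mech. Anal.*, vol. 245, 2022.

[16] J. Marklof and A. Strömbergsson, "Diameters of random circulant graphs," *Combinatorica*, vol. 33, 2013.

[17] C. L. Siegel, *Lectures on the Geometry of Numbers*. Springer, 1989.

[18] M. G. Crandall, H. Ishii, and P.-L. Lions, "User's guide to viscosity solutions of second order partial differential equations," *Bull. Amer. Math. Soc.*, vol. 27, 1992.

[19] D. Y. Kleinbock and G. A. Margulis, "On effective equidistribution of expanding translates of certain orbits in the space of lattices," arXiv:math/0702433.
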